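# The Price of Distribution Shift in LTI System Identification from a Misspecified Finite Model Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** When none of $N$ candidate models equals the true LTI system, the best candidate depends on the operating regime. We determine how much data from one regime is needed to compete with the best candidate for another. The data are Gaussian, and either i.i.d. or a stationary trajectory with bounded mixing time. The $n$-dimensional regressor has a known covariance in the target regime and an unknown covariance in the data, and the two agree up to a known factor $\kappa$. The goal is a model whose Kullback–Leibler divergence in the target regime is at most $C$ times that of the best candidate, plus a fixed tolerance. Let $\gamma_k=\coth^2(k\,\mathrm{artanh}\,\kappa^{-1/2})$. For $\gamma_{2k}<C<\gamma_{2k-2}$, large $n$, $2\le N\le\exp(n)$ and failure probability $\delta\le1/100$, the minimax sample complexity is of order
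$$\ell+n^{1-1/k}\,\ell^{1/k},\qquad \ell=\log(N/\delta).$$
If the output must be one of the candidates, the thresholds are $\gamma_k$ instead of $\gamma_{2k}$, and our bounds match in $n$ and $\delta$. The sample complexity thus moves from the finite-class rate towards the dimension through infinitely many phase transitions, each of which we locate exactly.

## 1. Introduction

A finite set of candidate models is attractive because the right one can be found from a number of samples that is logarithmic in the size of the set and free of the system dimension. Chatzikiriakos and Iannelli (2026) studied this problem when the set does not contain the true system. They showed that the candidate closest in Kullback–Leibler (KL) divergence depends on the covariance of the data. A model selected in one experiment may therefore be a poor choice in the regime where it is used. They asked how robust the target is to such distribution shifts, and when a misspecified set retains an advantage over ordinary least squares (OLS).

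The two questions are linked. With more samples than regressors, OLS estimates the whole system, and the shift can be undone. With fewer samples OLS is not defined, and minimizing the prediction error over the set aims at the wrong target. We determine what is achievable in between, for Gaussian data, a known target covariance and a shift of bounded condition number.

**Related Works:** Finite-sample identification from a set that contains the true system is treated by Chatzikiriakos and Iannelli (2024), Muehlebach et al. (2025) and Chatzikiriakos et al. (2025). Sun and Jadbabaie (2024) use the fact that an estimate need only be accurate along directions that separate the candidates, and so do we. The misspecified analysis of Chatzikiriakos and Iannelli (2026) evaluates models in the regime that produced the data.

That the bias of an approximate model depends on the experiment is classical (Wahlberg and Ljung, 1986; Shimodaira, 2000). Lei et al. (2021) study linear regression under shift without a finite class. Amortila et al. (2024) show that shift amplifies misspecification. They remove the amplification when the model error is uniformly bounded, which is not the case for linear models with Gaussian regressors.

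Technically, the closest work is Kong and Valiant (2018). They estimate the noise variance of a regression with unknown covariance from sublinearly many samples, and they prove lower bounds for that task. The exponents $1-1/k$ and the polynomial approximation of the inverse covariance come from their work. Lower bounds by moment matching go back to Lepski et al. (1999), and Wu and Yang (2019) use Chebyshev polynomials for this purpose. A gap between selecting and combining hypotheses is known in density estimation (Bousquet et al., 2019). To our knowledge, the exact thresholds and the matching rates below are new.

**Contribution:** Under Assumptions 1 and 2 we prove the following.

1. We give failure probability lower bounds for all algorithms in large dimension. They hold for i.i.d. data and for a single trajectory with known isotropic noise, with no prior bound on the norm of the system. The proof uses a prior on the covariance under which the relevant conditional laws are exactly Gaussian.
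2. We give two estimators that attain these bounds up to constants in the exponent. One selects a candidate and the other blends candidates. Neither estimates the system or the covariance in norm.
3. For every approximation factor strictly between two thresholds, we obtain the order of the sample complexity. For unrestricted estimators it is sharp in $n$, $\delta$ and $N\le\exp(n)$. For selectors it is sharp in $n$ and $\delta$, and also in $N$ under a further condition on the factor.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\mathrm{tr}(Y^\top X)$. Within a proof, $c$ is a positive constant that may change from line to line and depends only on the parameters allowed in the statement. The standard inequalities (F1)–(F3) are stated in the Appendix.

## 2. Problem Setting

The unknown system is
$$x(t+1)=A_*x(t)+B_*u(t)+w(t)=\theta_*z(t)+w(t),\tag{1}$$
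where $z(t)=(x(t),u(t))\in\mathbb R^n$ and the $w(t)$ are i.i.d. $\mathcal N(0,\sigma_w^2I)$. Systems without input are allowed. The learner has a set $\mathcal S=\{\theta_1,\dots,\theta_N\}$, which need not contain $\theta_*$, and observes $T$ transitions.

**Assumption 1 (data).** One of the following schemes is used.

- *I.i.d. data.* The transitions are independent, and $z(t)\sim\mathcal N(0,\Sigma)$ is independent of $w(t)$.
- *Trajectory data.* The input is i.i.d. $\mathcal N(0,\Sigma_u)$, the matrix $A_*$ is Schur stable, and $x(0)$ has the stationary law $\mathcal N(0,\Gamma)$. Input, noise and initial state are independent, so $\Sigma=\mathrm{diag}(\Gamma,\Sigma_u)$. The mixing time is at most an integer $\tau\ge3$, meaning $\|\Gamma^{-1/2}A_*^\tau\Gamma^{1/2}\|\le1/2$.

The model will be used in a regime with regressor covariance $\Sigma_0\succ0$.

**Assumption 2 (shift).** The learner knows $\Sigma_0$ and a number $\kappa>1$ with $\kappa^{-1}\Sigma_0\preceq\Sigma\preceq\Sigma_0$. The matrix $\Sigma$ is unknown.

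Any known two-sided bound takes this form after rescaling $\Sigma_0$. We measure a model by
$$K(\theta)=\sigma_w^{-2}\,\|(\theta_*-\theta)\Sigma_0^{1/2}\|_F^2,\qquad K_{\min}=\min_{\theta\in\mathcal S}K(\theta).$$
This is twice the KL divergence per transition in the target regime. For $\Sigma_0=\Sigma$, its minimizers form the target of Chatzikiriakos and Iannelli (2026). For $\Sigma_0$ proportional to $I$, they are the candidates closest to $\theta_*$ in Frobenius norm.

Fix a factor $C\ge1$ and a tolerance $\varepsilon\in(0,1]$. An estimate $\hat\theta$ *fails* if
$$K(\hat\theta)>C\,K_{\min}+\varepsilon .$$
An estimator may be randomized and may use $\mathcal S,\Sigma_0,\sigma_w,\kappa,\tau,C,\varepsilon$. It is a *selector* if its output always lies in $\mathcal S$.

For a fixed data scheme, let $\delta_{\rm any}(T,n,N)$ be the infimum over estimators of the worst-case failure probability. The worst case is over all instances with regressor dimension $n$ and at most $N$ candidates that satisfy Assumptions 1 and 2. Define $\delta_{\rm sel}(T,n,N)$ in the same way for selectors.

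## 3. Sample Complexity Under Distribution Shift

### 3.1 Chebyshev thresholds

Let $\varphi=\mathrm{artanh}\,\kappa^{-1/2}$ and $\gamma_0=\infty$. For $k\ge1$ define
$$e_k=\frac1{\cosh(2k\varphi)},\qquad\gamma_k=\coth^2(k\varphi),\qquad R_k=T\min\{1,T/n\}^{k-1}.$$
The sequence $\gamma_k$ decreases from $\gamma_1=\kappa$ to $1$, and
$$\frac{1+e_k}{1-e_k}=\gamma_k,\qquad\frac1{1-e_k^2}=\gamma_{2k},\qquad\frac1{1-e_k}=\frac{1+\gamma_k}2 .\tag{2}$$
With $\mathsf T_k$ the Chebyshev polynomial of degree $k$, put
$$\rho_k(\lambda)=e_k\,\mathsf T_k\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big)=\prod_{j=1}^k\Big(1-\frac\lambda{\lambda_j}\Big).\tag{3}$$
Here $\rho_k(0)=1$ because $(\kappa+1)/(\kappa-1)=\cosh2\varphi$. The roots $\lambda_j$ lie in $[1/\kappa,1]$, and $|\rho_k|\le e_k$ on that interval.

To see why these quantities arise, take $\Sigma_0=I$. Comparing two candidates with difference $D$ requires $\langle\theta_*-\theta,D\rangle$. The data instead give access to $\langle(\theta_*-\theta)\Sigma^j,D\rangle$ for $j\ge1$, with effective sample size $R_j$. If only $k$ of these moments are visible, the learner must extrapolate from $j=1,\dots,k$ to $j=0$. The error of the best extrapolation is $e_k$.

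### 3.2 Failure probability lower bounds

**Theorem 1.** Consider either data scheme and let $k\ge1$. There are positive constants $c_1,c_2,n_0,N_0$, depending only on $(\kappa,k,C)$, such that the following holds for all $n\ge n_0$ and $T\ge1$.

(a) If $C<\gamma_{k-1}$, then
$$\delta_{\rm sel}(T,n,2)\ge\tfrac1{10}\exp(-c_1R_k).$$
If $C<\gamma_{2k-2}$, the same bound holds for $\delta_{\rm any}(T,n,2)$.

(b) Let $N_0\le N\le\exp(c_2n)$ and $R_k\le c_2\log N$. If $C<(1+\gamma_{k-1})/2$, then $\delta_{\rm sel}(T,n,N)\ge1/2$. If $C<\gamma_{2k-2}$, then $\delta_{\rm any}(T,n,N)\ge1/2$.

**Proof.** Take $\sigma_w=1$ and no input. The candidates are indexed by $\mathcal V=\{\pm L^{-1/2}\}^L$, with $L=1$ in (a) and $L=\lfloor\log_2N\rfloor$ in (b). The true system depends on a uniformly random $v\in\mathcal V$.

*Step 1: $k=1$, or $T$ at least of order $n$.* Let $A_v$ be zero except for the first $L$ entries of its last row, which equal $2v^\top$. Take $\mathcal S=\{A_{v'}:v'\in\mathcal V\}$, $A_*=A_v$ and $\Sigma=\Sigma_0=\mathrm{diag}(I_{n-1},5)$. This is also the stationary covariance, and $A_v^2=0$. In both schemes $K_{\min}=0$, and the KL divergence between any two data laws is at most $8T$.

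Let $\hat v$ be the corresponding $L$ entries of $\hat\theta$, scaled to unit norm, or zero if they vanish. If $\langle\hat v,v\rangle<1/2$, then $K(\hat\theta)\ge3>\varepsilon$. Proposition A.2 now gives the theorem for $k=1$ and every $C$.

For any constant $c_0\in(0,1)$ and $T\ge c_0n$ we have $T\le c_0^{1-k}R_k$, so this range is covered for every $k$. From now on $d=k-1\ge1$ and $T,L\le c_0n$, with $c_0$ small.

*Step 2: an auxiliary regression problem.* Choose $\kappa'\in(1,\kappa)$ such that the hypothesis on $C$ still holds with $\kappa'$ in place of $\kappa$. Let $\bar e\in(0,1)$ be the value of $e_d$ for $\kappa'$, and let $b=\sqrt{\kappa/\kappa'}$. Fix $\eta\in(0,1/4)$ small enough for Step 5 and for
$$\big[(1-3\eta)/\kappa',\,1+5\eta\big]\subset[b/\kappa,\,b].\tag{4}$$
Put $\nu=\lfloor\eta^2n/100\rfloor$, $M=\nu-L$ and $T'=T+3$. The constant $c_0$ is chosen after $\eta$. The constants in Steps 3 to 6 do not depend on $c_0$ once it is small.

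Proposition A.1 gives a symmetric matrix $\Lambda$ of size $d+1$ with spectrum in $[1/\kappa',1]$, and unit vectors $a,\beta$, such that
$$\beta^\top a=\bar e,\qquad\beta^\top\Lambda^ja=0\quad(1\le j\le d).\tag{5}$$
After a rotation, $a$ is the first coordinate vector and $\beta=(\bar e,\beta_\perp)$. Let $J=\Lambda^{-1}-I\succeq0$.

For $H=[H_1,\dots,H_L]$ with $H_l\in\mathbb R^{M\times d}$, and $z=(s,\xi)\in\mathbb R^L\times\mathbb R^M$, write $\zeta_l=(s_l,H_l^\top\xi)$. Define a covariance $\Sigma_H\preceq I$ by
$$z^\top\Sigma_H^{-1}z=\|z\|^2+\sum_l\zeta_l^\top J\zeta_l .$$
The learner observes $T'$ independent pairs $(z,y)$, where $z\sim\mathcal N(0,\Sigma_H)$ and
$$y=\sum_lv_l\,\beta^\top\zeta_l=\vartheta^\top z,\qquad\vartheta=(\bar ev,h),\qquad h=\sum_lv_lH_l\beta_\perp .$$
Draw $H$ independently of $v$, with density proportional to
$$\det(\Sigma_H)^{T'/2}\exp(-M\|H\|_F^2/2).$$
This is integrable because $\Sigma_H\preceq I$. Its first factor cancels the normalizing constant of the likelihood. Stacking the samples of $s$ and $\xi$ as rows of $S$ and $\Xi$, the joint density of $(H,S,\Xi)$ is therefore proportional to
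$$\exp\Big(-\tfrac12\Big[M\|H\|_F^2+\|S\|_F^2+\|\Xi\|_F^2+\sum_{t,l}\zeta_l(t)^\top J\zeta_l(t)\Big]\Big).\tag{6}$$
In particular, $(H,S)$ is centered Gaussian given $\Xi$.

Let $\hat\vartheta=(\hat\vartheta_s,\hat\vartheta_\xi)$ be any randomized estimator of $\vartheta$. Let $\hat v$ be $\hat\vartheta_s$ scaled to unit norm, or zero if $\hat\vartheta_s=0$.

*Step 3: $H$ is nearly an isometry, and $h$ cannot be estimated.* We claim that, except with probability $c\exp(-c_3n)$ for a constant $c_3>0$,
$$\|H^\top H-I\|\le\eta,\qquad\|\hat\vartheta_\xi-h\|^2\ge(1-\eta)(1-\bar e^2).\tag{7}$$

Since $J\succeq0$, (6) shows that the covariance of $\mathrm{vec}(H)$ given $\Xi$ is at most $I/M$. By (F3) and (F1), $\|H\|^2\le1+\eta$ with the required probability.

Let $\Pi$ be the projection onto $\ker\Xi$, which has rank $M-T'$. The last term of (6) and the responses depend on $H$ only through $\Xi H$. Hence, given $v$ and all the data, the columns of $\Pi H$ are independent $\mathcal N(0,\Pi/M)$. By (F1),
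$$H^\top H\succeq H^\top\Pi H\succeq(1-\eta)I$$
with the required probability.

Under the same conditioning, $\Pi h\sim\mathcal N(0,(1-\bar e^2)\Pi/M)$. By (F3), $\|\hat\vartheta_\xi-h\|^2$ stochastically dominates $(1-\bar e^2)\chi^2_{M-T'}/M$. One more use of (F1) proves the claim.

On the event (7) we also have
$$\frac{I}{(1+\eta)\kappa'}\preceq\Sigma_H\preceq I,\qquad\Big|\frac{\|h\|^2}{1-\bar e^2}-1\Big|\le\eta.\tag{8}$$

*Step 4: the data say little about $v$.* Given $H$, the rows of $\Xi$ are i.i.d. Gaussian. Their covariance lies between $I$ and the projection onto $\mathrm{range}(H)^\perp$, whose rank is at least $M-dL$. Let $g_1,\dots,g_{T'}$ be the eigenvalues of $\Xi\Xi^\top/M$, and put $\omega_t=1/g_t-1$. By (F1), with probability at least $9/10$,
$$\max_t|\omega_t|\le c\sqrt{(T'+L)/n}\le1/2.\tag{9}$$

Condition on such a $\Xi$, and rotate the sample index into the eigenbasis of $\Xi\Xi^\top$. The sums of squares in (6) are unchanged. Under the factor $\exp(-M\|H\|_F^2/2)$ alone, the rotated rows of $\Xi H$ are independent $\mathcal N(0,g_tI)$. Under (6), the rotated vectors $\zeta_l(t)$ are thus independent centered Gaussians with precision
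$$\Omega_t=\mathrm{diag}(1,g_t^{-1}I_d)+J=\Lambda^{-1}+\omega_t(I-aa^\top).$$
Note that $\frac12I\preceq\Omega_t\preceq(\kappa+1)I$.

Let $q_t=\Omega_t^{-1}a$. Then $(\Lambda^{-1}+\omega_tI)q_t=(1+\omega_ta^\top q_t)a$, so
$$q_t=(1+\omega_ta^\top q_t)\Big[\sum_{j=1}^d(-\omega_t)^{j-1}\Lambda^j+(-\omega_t)^d\Lambda^{d+1}(I+\omega_t\Lambda)^{-1}\Big]a .$$
By (5), the sum contributes nothing to $\beta^\top q_t$. Hence $|\beta^\top q_t|\le4|\omega_t|^d$.

The law of $(\Xi,S)$ does not depend on $v$, and given $\Xi$ the rotated $s(t)$ is $\mathcal N(0,a^\top q_t\,I_L)$. Given $(\Xi,S)$, the rotated responses are independent Gaussians with means
$$\frac{\beta^\top q_t}{a^\top q_t}\,v^\top s(t).$$
Their variances do not depend on $v$, because $\|v\|=1$, and they are at least $(1-\bar e^2)/(\kappa+1)$. On the event (9), the conditional KL divergence between the data laws for any $v,v'$ is therefore at most
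$$c\sum_t|\omega_t|^{2d}\le\mathcal I:=c\,T'\Big(\frac{T'+L}n\Big)^d.\tag{10}$$

*Step 5: missing $v$ is costly.* Take the candidates $\vartheta_{v'}=(\mu v',0)$ for $v'\in\mathcal V$. Suppose that (7) holds and $\langle\hat v,v\rangle<\eta$.

For unrestricted estimators let $\mu=\bar e$. Then $\|\vartheta_v-\vartheta\|^2\le(1+\eta)(1-\bar e^2)$, whereas
$$\|\hat\vartheta-\vartheta\|^2\ge\bar e^2(1-\eta^2)+(1-\eta)(1-\bar e^2)\ge1-\eta .$$

For selectors let $\mu=1$. By (8), $\|\vartheta_{v'}-\vartheta\|^2$ is within $\eta$ of $2-2\bar e\langle v,v'\rangle$. So $\vartheta_v$ has squared error at most $2-2\bar e+\eta$. The selected candidate has squared error at least $2+2\bar e-\eta$ if $L=1$, and at least $2-3\eta$ for every $L$.

As $\eta\to0$, the three resulting ratios tend to $1/(1-\bar e^2)$, $(1+\bar e)/(1-\bar e)$ and $1/(1-\bar e)$. By (2) and the choice of $\kappa'$, the relevant one exceeds $C$. For small $\eta$ there is thus a constant $c_4>0$ with
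$$\|\hat\vartheta-\vartheta\|^2\ge C\|\vartheta_v-\vartheta\|^2+c_4.\tag{11}$$

*Step 6: embedding into (1).* For i.i.d. data, let $x$ consist of $z$ and $n-\nu$ further independent standard Gaussian coordinates, and let $\Sigma_0=bI$. The only nonzero row of $A_*$ applies $\alpha\vartheta^\top$ to $z$, where $\alpha^2c_4>1$. The candidates are defined likewise from $\vartheta_{v'}$. These data can be simulated from the regression sample. By (4) and (8), the instance is admissible on the event (7), and (11) implies failure.

For trajectory data, split the state into blocks of sizes $n_1=n-\nu-1$, $\nu$ and $1$. Let $W\in\mathbb R^{\nu\times n_1}$ be independent of $(v,H)$, with i.i.d. $\mathcal N(0,1/n_1)$ entries. For $r,\alpha\ge\eta^{-1/2}$ consider
$$\begin{aligned}x_1(t+1)&=w_1(t),\\x_2(t+1)&=r\,\Sigma_H^{1/2}Wx_1(t)+w_2(t),\\x_3(t+1)&=(\alpha/r)\,\vartheta^\top x_2(t)+w_3(t).\end{aligned}$$
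Candidate $v'$ is zero except for its $(3,2)$ block, which is $(\alpha/r)\vartheta_{v'}^\top$. Let $\Sigma_0=b\,\mathrm{diag}(I,r^2I,\alpha^2)$.

Here $A_*^3=0$ and $\Gamma$ is block diagonal. By (F1), $\|WW^\top-I\|\le\eta$ except with probability $2\exp(-c_3n)$, after decreasing $c_3$. When this and (8) hold, the blocks of $\Gamma$ divided by $1$, $r^2$ and $\alpha^2$ have spectra in the left interval of (4). The instance is then admissible. Let $\hat\vartheta^\top$ be $r/\alpha$ times the $(3,2)$ block of $\hat\theta$. On the same event,
$$K(\hat\theta)\ge b\alpha^2\|\hat\vartheta-\vartheta\|^2,\qquad K_{\min}\le b\alpha^2\|\vartheta_v-\vartheta\|^2+2br^2\nu.\tag{12}$$

Given the system, the triples $(x_1(t-1),x_2(t)/r,x_3(t+1))$ are i.i.d. The observed trajectory is a function of the $T'$ triples with $-1\le t\le T+1$. Stack them as $(X,Z,Y)$ and put $G=XX^\top/n_1$, which is almost surely positive definite. Given $(v,H,X)$, and integrating out $W$, the matrix $Z$ is centered Gaussian with covariance
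$$G\otimes\Sigma_H+r^{-2}I.$$
As $r\to\infty$, the law of $(v,H,X,Z)$ therefore converges in total variation to the law without the term $r^{-2}I$. Fix $r$ such that the distance is at most $\exp(-n)$. Appending $Y$, which equals $\alpha Z\vartheta$ plus independent noise, does not increase this distance for any $\alpha$. Now fix $\alpha$ with $\alpha^2c_4>2Cr^2\nu+1$. By (12), inequality (11) then implies failure.

The limiting experiment can be simulated from a stacked regression sample $(Z',Z'\vartheta)$: draw $X$, set $Z=G^{1/2}Z'$, and add noise to $\alpha G^{1/2}Z'\vartheta$ to obtain $Y$. So Steps 3 to 5 apply to it. The events (7) and (11) are determined by $v$, $H$ and the estimate. Their joint probability in the actual experiment therefore differs by at most $\exp(-n)$.

*Step 7: conclusion.* In both schemes, the probability that the random instance is admissible and the estimator fails is at least
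$$\mathbb P[\langle\hat v,v\rangle<\eta]-c\exp(-c_3n),$$
where the first term refers to the regression problem. Some admissible instance has at least this failure probability.

For $L=1$, (10) gives $\mathcal I\le c_1R_k\le c_1c_0n$. By Proposition A.2, the first term is at least $\frac15\exp(-c_1R_k)$. For small $c_0$ and large $n$, the second term is at most half of this. This proves (a).

For general $L$, distinguishing $L\le T'$ from $L>T'$ in (10) gives $\mathcal I\le c(R_k+L^2/n)$. Under the conditions of (b), with $c_2$ small and $N_0$ large, we have $2(\mathcal I+1)/(\eta^2L)\le1/5$. Proposition A.2 then proves (b). ∎

### 3.3 Failure probability upper bounds

Replace $z$ by $\Sigma_0^{-1/2}z$, each $\theta$ by $\theta\Sigma_0^{1/2}/\sigma_w$, and $w$ by $w/\sigma_w$. Let $y(t)$ be the successor state divided by $\sigma_w$. Then
$$y(t)=\theta_*z(t)+w(t),\qquad K(\theta)=\|\theta_*-\theta\|_F^2,\qquad\kappa^{-1}I\preceq\Sigma\preceq I .$$

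Let $m=\lfloor T/(2k)\rfloor$. For $j=1,\dots,k$, let batch $\mathcal B_j$ consist of the times $(2j-2)m\le t<(2j-1)m$. Starting from $\theta^{(0)}=\theta$, take one gradient step per batch, with the Chebyshev step sizes of Young (1953) given by (3):
$$\theta^{(j)}=\theta^{(j-1)}+\frac1{m\lambda_j}\sum_{t\in\mathcal B_j}\big(y(t)-\theta^{(j-1)}z(t)\big)z(t)^\top .\tag{13}$$
Define the affine map $\Phi(\theta)=\theta^{(k)}-\theta$. When $T\ll n$, the iterates may move far away from $\theta_*$. We use only their components along differences of candidates.

*The selector* returns a candidate $\theta_i$ that minimizes $\max_jG_{ij}$, where
$$G_{ij}=\langle\Phi(\theta_i)+\Phi(\theta_j),\,\theta_j-\theta_i\rangle .$$

*The blended estimator* has a parameter $\eta>0$. For a probability vector $p$, let $\theta_p=\sum_ip_i\theta_i$, $V(p)=\sum_ip_i\|\theta_i-\theta_p\|_F^2$, and
$$f_j(p)=\langle\Phi(\theta_p),\theta_j-\theta_p\rangle-2\eta\|\theta_j-\theta_p\|_F^2+2\eta V(p).$$
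It returns $\theta_p$ for a measurably chosen $p$ with $f_j(p)\le0$ for all $j$. The variance penalty follows the idea of Q-aggregation (Dai et al., 2012).

Such a $p$ exists. Write $f_j^+=\max\{f_j,0\}$. By Brouwer's theorem, the map $p_j\mapsto(p_j+f_j^+)/(1+\sum_if_i^+)$ has a fixed point, at which $f_j^+=p_j\sum_if_i^+$. Multiply by $f_j$ and sum over $j$. Since $\sum_jp_jf_j(p)=0$, this gives $\sum_j(f_j^+)^2=0$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $k\ge1$ and $T\ge2k$. Use the selector with $C>\gamma_k$, or the blended estimator with $C>\gamma_{2k}$ and a suitable $\eta=\eta(\kappa,k,C)$. Then
$$\mathbb P\big[K(\hat\theta)>CK_{\min}+\varepsilon\big]\le c_5N\exp(-c_6\,\varepsilon R_k),$$
where $c_5,c_6>0$ depend only on $(\kappa,\tau,k,C)$.

**Proof.** Let $P=I-\rho_k(\Sigma)$, so that $\|P-I\|\le e_k$. Write $\Delta_i=\theta_*-\theta_i$ and $K_i=\|\Delta_i\|_F^2$. For $\eta\in(0,1)$, let $\mathcal E$ be the event that, for all $i,j,l$,
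$$|\langle\Phi(\theta_i)-\Delta_iP,\theta_j-\theta_l\rangle|\le\eta\|\theta_j-\theta_l\|_F\big(\|\Delta_i\|_F+\sqrt\varepsilon\big).\tag{14}$$

*Step 1: probability of $\mathcal E$.* Let $s=c'\eta^2\varepsilon m(1+n/m)^{1-k}$ with a small constant $c'\le1$. Then $c\,\varepsilon R_k\le s\le m$. We may assume $s\ge1$ and $m\ge\tau$, since otherwise the bound is trivial for large $c_5$. If the batches are independent, Proposition A.3 and a union bound give $\mathbb P[\mathcal E^c]\le4kN^3\exp(-s)$.

For trajectory data with $k\ge2$, let $\tilde A=\Gamma^{-1/2}A_*\Gamma^{1/2}$. Stationarity gives $\|\tilde A\|\le1$, so $\|\tilde A^m\|\le2^{-\lfloor m/\tau\rfloor}$. By the chain rule and the Markov property, the KL divergence between the joint law of the batches and the product of their marginals is at most $k-1$ times the mutual information of $x(0)$ and $x(m)$. That information is
$$-\tfrac12\log\det\big(I-\tilde A^m(\tilde A^m)^\top\big)\le n\,4^{-\lfloor m/\tau\rfloor}.$$
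Since $s\ge1$ and $k\ge2$ imply $n\le m^2$, Pinsker's inequality bounds the total variation distance by $\sqrt k\,m\,2^{-\lfloor m/\tau\rfloor}\le c\exp(-s/(2\tau))$.

In all cases $\mathbb P[\mathcal E^c]\le cN^3\exp(-s/(2\tau))$. A probability is at most its cube root, which gives a bound of the stated form. It remains to show that neither estimator fails on $\mathcal E$.

*Step 2: the selector.* Let $g_i=\langle\Delta_iP,\Delta_i\rangle$, so that $(1-e_k)K_i\le g_i\le(1+e_k)K_i$. Since $P$ is symmetric,
$$\langle(\Delta_i+\Delta_j)P,\theta_j-\theta_i\rangle=g_i-g_j.$$
With $\tilde\eta=4\eta/(1-e_k)$, (14) gives
$$|G_{ij}-(g_i-g_j)|\le4\eta(K_i+K_j+\varepsilon)\le\tilde\eta(g_i+g_j+\varepsilon).$$
Let $o$ minimize $g_i$, and let $\hat\imath$ be the selected index. For $\tilde\eta<1$,
$$(1-\tilde\eta)g_{\hat\imath}-(1+\tilde\eta)g_o-\tilde\eta\varepsilon\le G_{\hat\imath o}\le\max_jG_{oj}\le2\tilde\eta g_o+\tilde\eta\varepsilon .$$
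Using $g_o\le(1+e_k)K_{\min}$, we obtain
$$K_{\hat\imath}\le\frac{(1+3\tilde\eta)(1+e_k)K_{\min}+2\tilde\eta\varepsilon}{(1-\tilde\eta)(1-e_k)} .$$
By (2), this is at most $CK_{\min}+\varepsilon$ for small $\eta$.

*Step 3: the blended estimator.* Let $\hat\theta=\theta_p$ and $\hat\Delta=\theta_*-\hat\theta$, and choose $j$ with $K_j=K_{\min}$. Average (14) with weights $p_ip_l$. Since $\Phi$ is affine,
$$|\langle\Phi(\hat\theta)-\hat\Delta P,\theta_j-\hat\theta\rangle|\le\eta a_1(a_2+\sqrt\varepsilon)\le\eta\big(a_1^2+\tfrac12a_2^2+\tfrac12\varepsilon\big),$$
where $a_1=\sum_lp_l\|\theta_j-\theta_l\|_F$ and $a_2=\sum_ip_i\|\Delta_i\|_F$. Jensen's inequality gives
$$a_1^2\le\|\theta_j-\hat\theta\|_F^2+V(p),\qquad a_2^2\le K(\hat\theta)+V(p).$$
Combine these bounds with $f_j(p)\le0$. The total coefficient of $V(p)$ is negative, so
$$\langle\hat\Delta P,\theta_j-\hat\theta\rangle\le3\eta\|\theta_j-\hat\theta\|_F^2+\tfrac\eta2\big(K(\hat\theta)+\varepsilon\big)\le7\eta\big(K(\hat\theta)+K_{\min}+\varepsilon\big).$$
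On the other hand, $\theta_j-\hat\theta=\hat\Delta-\Delta_j$, and
$$\begin{aligned}2\langle\hat\Delta P,\hat\Delta-\Delta_j\rangle&\ge2\langle\hat\Delta P,\hat\Delta\rangle-\|\hat\Delta P\|_F^2-K_{\min}\\&=K(\hat\theta)-\|\hat\Delta\rho_k(\Sigma)\|_F^2-K_{\min}\\&\ge(1-e_k^2)K(\hat\theta)-K_{\min}.\end{aligned}$$
Therefore
$$(1-e_k^2-14\eta)K(\hat\theta)\le(1+14\eta)K_{\min}+14\eta\varepsilon.$$
By (2), the claim follows for small $\eta$. ∎

## 4. Discussion of the results

### 4.1 What remains of the benefit of a finite set

Let $T_{\rm any}$ and $T_{\rm sel}$ be the smallest $T$ for which $\delta_{\rm any}$ and $\delta_{\rm sel}$, respectively, are at most $\delta$. Write $\Psi_k(\ell)=\ell+n^{1-1/k}\ell^{1/k}$.

**Corollary 3.** Consider either data scheme. Let $n$ be sufficiently large, $2\le N\le\exp(n)$ and $\delta\le1/100$. All constants below depend only on $(\kappa,\tau,k,C,\varepsilon)$.

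(a) If $\gamma_{2k}<C<\gamma_{2k-2}$, then $T_{\rm any}\asymp\Psi_k(\log(N/\delta))$.

(b) If $\gamma_k<C<\gamma_{k-1}$, then
$$\Psi_k(\log(1/\delta))\lesssim T_{\rm sel}\lesssim\Psi_k(\log(N/\delta)).$$
If moreover $C<(1+\gamma_{k-1})/2$, the upper bound is tight.

**Proof.** The inequality $R_k\ge\ell$ is equivalent to $T\ge\max\{\ell,n^{1-1/k}\ell^{1/k}\}$. Theorem 2 thus gives the upper bounds. Theorem 1(a) forces $R_k\ge c\log(1/\delta)$. For $N\ge N_0$, Theorem 1(b), applied with $\min\{N,\lfloor\exp(c_2n)\rfloor\}$ candidates, forces $R_k\ge c\log N$. For $N<N_0$, the term $\log N$ is absorbed by $\log(1/\delta)$. ∎

For every fixed $C>1$ and $\log(N/\delta)=n^{o(1)}$, a finite set therefore saves a power of $n$ over OLS, which needs $T\ge n$. The saving vanishes as $C\to1$. Dimension-free guarantees exist above $C=\kappa$ for selectors and above $C=(\kappa+1)^2/(4\kappa)$ in general, and they do not exist below these values.

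The dimension enters only because $\Sigma$ is unknown. If it is known, take a single step in (13) and multiply the gradient on the right by $\Sigma^{-1}$ instead of $1/\lambda_1$. The proofs of Proposition A.3 and Theorem 2 then apply with $P=I$. Every $C>1$ is attained with $O(\log(N/\delta))$ samples.

### 4.2 The best factor for a given budget

**Corollary 4.** Let $T=\lceil n^a\rceil$, where $a\in(0,1)$ and $1/(1-a)$ is not an integer. Let $N\ge2$ with $\log N=n^{o(1)}$, and put $k=\lfloor1/(1-a)\rfloor$. As $n\to\infty$,
$$\delta_{\rm sel}\to0\ \text{ if }C>\gamma_k,\qquad\liminf\delta_{\rm sel}\ge\tfrac1{10}\ \text{ if }C<\gamma_k .$$
The same holds for $\delta_{\rm any}$ with $\gamma_{2k}$ in place of $\gamma_k$.

**Proof.** We have $R_j\asymp n^{1-j(1-a)}$. So $R_k$ grows as a positive power of $n$, while $R_{k+1}\to0$. Apply Theorem 2 with $k$ and Theorem 1(a) with $k+1$. ∎

For $k=1$, $G_{ij}$ is a positive multiple of the difference between the prediction errors of $\theta_i$ and $\theta_j$ on $\mathcal B_1$. The selector is then the mode of the exponential weights of Chatzikiriakos and Iannelli (2026), computed on that batch. By Corollary 4, it has the optimal factor among selectors when $a<1/2$.

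More data do not improve that factor. With i.i.d. data and $\Sigma_0=I$, let two candidates err along eigenvectors of $\Sigma$ with eigenvalues $1$ and $1/\kappa$, and let their losses be $1$ and $\kappa'\in(1,\kappa)$. The prediction error asymptotically prefers the second. Minimizing the prediction error is therefore suboptimal when $a>1/2$.

### 4.3 Exact identification of the shifted target

Suppose that every suboptimal candidate satisfies $K_i-K_{\min}\ge c^{\rm dist}K_i$ and $K_i\ge c^{\rm PE}>0$. This is the analogue, in the target regime, of the distinguishability condition of Chatzikiriakos and Iannelli (2026). If
$$c^{\rm dist}>1-1/\gamma_k=\mathrm{sech}^2(k\varphi),$$
choose $C\in(\gamma_k,1/(1-c^{\rm dist}))$ and $\varepsilon<\min\{1,(1-C(1-c^{\rm dist}))c^{\rm PE}\}$. Then every suboptimal candidate fails, and Theorem 2 bounds the probability of missing the target.

Conversely, in the two-candidate instances of Theorem 1(a), the worse candidate has relative gap above $1-1/C$. Any distinguishability level below $\mathrm{sech}^2(k\varphi)$ therefore requires $T\gtrsim n^{1-1/(k+1)}$ in the worst case.

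## 5. Numerical illustration

The table evaluates the optimal factors of Corollary 4 for $\kappa=100$. The entries are values of the formulas, not simulation results.

| Budget $T=n^a$ | Best selector | Best estimator |
|---|---|---|
| $0<a<1/2$ | 100 | 25.5 |
| $1/2<a<2/3$ | 25.5 | 6.89 |
| $2/3<a<3/4$ | 11.7 | 3.45 |
| $3/4<a<4/5$ | 6.89 | 2.26 |

Allowing the output to leave the set is worth exactly as much as doubling the number of visible moments.

## 6. Conclusion

For Gaussian data, a known target covariance and a shift of bounded condition number, we located every phase transition in the dimension dependence of identification from a misspecified finite set.

Several questions remain open. The factors $C=\gamma_k$ themselves are not covered, and for selectors the dependence on $N$ is settled only in part. The blended estimator is defined by a fixed point, and we give no efficient method to compute it. The trajectory instances in Theorem 1 have large $\|A_*\|$, so a prior bound on this norm might lower the thresholds for that scheme. Finally, a target covariance induced by feedback is itself unknown, which adds a second source of uncertainty.

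## Appendix A. Supplementary Results

We use three standard facts.

**(F1)** (Davidson and Szarek, 2001.) For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2\exp(-t^2/2)$.

**(F2)** (Hanson–Wright inequality and Gaussian concentration; see Vershynin, 2018.) For a standard Gaussian vector $g$ and a fixed matrix $B$,
$$|g^\top Bg-\mathrm{tr}B|\le c(\|B\|_F\sqrt s+\|B\|s)$$
except with probability $2\exp(-s)$, and $\|Bg\|\le\|B\|_F+\|B\|\sqrt{2s}$ except with probability $\exp(-s)$.

**(F3)** (Anderson, 1955.) The probability that a centered Gaussian vector lies in a symmetric convex set does not increase if the vector is shifted or its covariance is enlarged.

**Proposition A.1.** For $d\ge1$ and $\kappa>1$, there are a diagonal matrix $\Lambda$ of size $d+1$ with entries in $[1/\kappa,1]$ and unit vectors $a,\beta$ such that $\beta^\top a=e_d$ and $\beta^\top\Lambda^ja=0$ for $1\le j\le d$.

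**Proof.** Let $x_0<\dots<x_d$ be the points of $[1/\kappa,1]$ at which $\rho_d(x_i)=(-1)^ie_d$, and let $\Lambda=\mathrm{diag}(x_i)$. The Lagrange weights
$$\pi_i=\prod_{j\ne i}\frac{x_j}{x_j-x_i}$$
have signs $(-1)^i$. They satisfy $\sum_i\pi_if(x_i)=f(0)$ for every polynomial $f$ of degree at most $d$. Taking $f=\rho_d$ gives $e_d\sum_i|\pi_i|=1$. So $a_i=\sqrt{e_d|\pi_i|}$ and $\beta_i=(-1)^ia_i$ define unit vectors, and $\beta^\top f(\Lambda)a=e_df(0)$ for every such $f$. ∎

**Proposition A.2.** Let $v$ be uniform on $\{\pm L^{-1/2}\}^L$. Let $\Xi$ be a possibly trivial part of the data that is independent of $v$. Suppose that, with probability at least $9/10$ over $\Xi$, the conditional data laws for any two values of $v$ have KL divergence at most $\mathcal I$. Then every estimator $\hat v$ with $\|\hat v\|\in\{0,1\}$ and every $\eta\in(0,1)$ satisfy
$$\mathbb P[\langle\hat v,v\rangle<\eta]\ge\frac9{10}-\frac{2(\mathcal I+1)}{\eta^2L}.$$
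For $L=1$, this probability is also at least $\frac15\exp(-\mathcal I)$.

**Proof.** Condition on a $\Xi$ for which the KL bound holds. Let $p$ be the conditional probability of $\langle\hat v,v\rangle\ge\eta$. If the data are instead generated from one fixed index, independently of $v$, Hoeffding's inequality bounds the probability of this event by $\exp(-\eta^2L/2)$. Data processing gives $p\,\eta^2L/2-\log2\le\mathcal I$, which proves the first claim.

For $L=1$, use the Bretagnolle–Huber inequality $P(E^c)+Q(E)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ with $E=\{\hat v=1\}$ (Tsybakov, 2009). It gives conditional probability at least $\frac14\exp(-\mathcal I)$. Multiplying by $9/10$ proves the second claim. ∎

**Proposition A.3.** Use the normalization of Section 3.3, and let $P=I-\rho_k(\Sigma)$. Suppose that the batches are independent, each with the law given by Assumption 1. For fixed $\theta,D$ and $1\le s\le m$, except with probability $4k\exp(-s)$,
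$$|\langle\Phi(\theta)-(\theta_*-\theta)P,D\rangle|\le c\,\|D\|_F\big(\|\theta_*-\theta\|_F+1\big)\Big(1+\frac nm\Big)^{\frac{k-1}2}\sqrt{\frac sm},$$
where $c$ depends only on $(\kappa,\tau,k)$.

**Proof.** Let $X_j=D^\top(\theta_*-\theta^{(j)})$ and $r_j=\|X_j\|_F+\|D\|_F$. By (13), $X_j=X_{j-1}-F_j/\lambda_j$, where
$$F_j=\frac1m\sum_{t\in\mathcal B_j}\psi(t)z(t)^\top,\qquad\psi(t)=X_{j-1}z(t)+D^\top w(t).$$
Let $M_j=\prod_{i>j}(I-\Sigma/\lambda_i)$, so that $\|M_j\|\le\kappa^k$. Since $\langle\Phi(\theta),D\rangle=\mathrm{tr}(X_0-X_k)$, unrolling the recursion gives
$$\langle\Phi(\theta)-(\theta_*-\theta)P,D\rangle=\sum_{j=1}^k\lambda_j^{-1}\,\mathrm{tr}\big((F_j-X_{j-1}\Sigma)M_j\big).\tag{15}$$

We first bound the covariance of the stacked regressors of a batch. For trajectory data, put $\tilde A=\Gamma^{-1/2}A_*\Gamma^{1/2}$ and $\tilde B=\Gamma^{-1/2}B_*\Sigma_u^{1/2}$. Stationarity gives $\|[\tilde A,\tilde B]\|\le1$. The whitened autocovariance of $z$ at lag $l\ge1$ has norm
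$$\|\tilde A^{l-1}[\tilde A,\tilde B]\|\le2^{-\lfloor(l-1)/\tau\rfloor}.$$
Summing over lags and using $\Sigma\preceq I$, the stacked covariance has norm at most $1+4\tau\le5\tau$. The same bound holds for i.i.d. data.

Condition on the batches before $j$. The stacked vectors $z(t)$ and $\psi(t)$ can be written as $G_zg$ and $G_\psi g$ for one standard Gaussian vector $g$, with
$$\|G_z\|\le c,\qquad\|G_\psi\|\le c\,r_{j-1},\qquad\|G_\psi\|_F\le c\sqrt m\,r_{j-1}.$$
The quantity $\mathrm{tr}(F_jM_j)$ is the quadratic form in $g$ with matrix $G_z^\top(I_m\otimes M_j)G_\psi/m$. Its mean is $\mathrm{tr}(X_{j-1}\Sigma M_j)$, because $w(t)$ is independent of $z(t)$. By (F2) and $s\le m$, the $j$-th term of (15) has absolute value at most
$$c\,r_{j-1}\sqrt{s/m}\tag{16}$$
except with probability $2\exp(-s)$.

It remains to control the growth of $r_j$. Let $Z$ be the $m\times n$ regressor matrix of the batch. For unit vectors $q,q'$, the Gaussian variable $q^\top Zq'$ has variance at most $5\tau$. A union bound over $1/4$-nets of sizes at most $9^m$ and $9^n$ gives $\|Z\|\le c\sqrt{m+n}$, except with probability $\exp(-m)$. By (F2), $\|G_\psi g\|\le c\sqrt m\,r_{j-1}$, except with probability $\exp(-m)$. On these events,
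$$\|F_j\|_F\le\frac{\|G_\psi g\|\,\|Z\|}m\le c\sqrt{1+n/m}\;r_{j-1}.$$
Hence $r_j\le c\sqrt{1+n/m}\;r_{j-1}$. Since $r_0\le\|D\|_F(\|\theta_*-\theta\|_F+1)$, the claim follows from (15), (16) and a union bound over $j$. ∎
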